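\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,braket,mathtools}
\usepackage[mathscr]{eucal}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Exp}{\mathbb E}
\DeclareMathOperator{\wt}{wt}
\newcommand{\id}{\operatorname{id}}
\newcommand{\sA}{\mathsf A}\newcommand{\sB}{\mathsf B}\newcommand{\sE}{\mathsf E}
\newcommand{\sG}{\mathsf G}\newcommand{\sJ}{\mathsf J}\newcommand{\sK}{\mathsf K}
\newcommand{\sL}{\mathsf L}\newcommand{\sM}{\mathsf M}\newcommand{\sR}{\mathsf R}
\newcommand{\N}{\mathscr N}\newcommand{\cI}{\mathcal I}\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
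\allowdisplaybreaks[1]

\begin{document}

\title[Quantum communication with logarithmic memory]{Quantum communication with logarithmic memory:\\ R\'enyi coherent information as an optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quantum communication when the sender works sequentially and has only $c\log_2n$ qubits of quantum memory for a stream of length $n$. Classical memory and the receiver are unrestricted.
For every state and every $c>1/2$, we prove that the optimal rate of state merging is exactly the Petz--R\'enyi coherent information of order $2c/(2c+1)$, with a strong converse.
The same quantity is the memory-limited quantum capacity of Pauli dephasing channels, and of erasure and low-noise depolarizing channels in explicit parameter ranges.
For entanglement generation over an arbitrary channel its regularization is achievable, and it becomes an upper bound once $c$ is multiplied by $O(\log c)$ and $O(c^{-2})$ is added to the rate.
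\end{abstract}

\maketitle

\section{Introduction}

A sender who distributes entanglement over a noisy channel for a long time cannot store the whole transmission. She has to emit channel inputs one after another, and all quantum correlations between them pass through her quantum memory. This paper asks how the optimal rate depends on the size of that memory.

With unlimited memory the answer is the coherent information $I(\sR\rangle\sB)_\rho=H(\sB)_\rho-H(\sR\sB)_\rho$. It is the net entanglement yield of state merging \cite{HOW}, and its regularized maximum over inputs is the quantum capacity $Q(\N)$ of a channel $\N_{\sA\to\sB}$ \cite{Lloyd,Shor,Devetak}. Error bounds below these rates involve the Petz--R\'enyi coherent information and its regularization,
\begin{equation}
 I_\alpha(\sR\rangle\sB)_\rho=-\frac{\alpha}{1-\alpha}\log\Tr\bigl[(\Tr_\sR\rho_{\sR\sB}^\alpha)^{1/\alpha}\bigr],
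 \qquad
 Q_\alpha(\N)=\sup_{u\geq1}\frac1u\max_{\phi_{\sR\sA^u}}I_\alpha(\sR\rangle\sB^u)_{\N^{\otimes u}(\phi)},
 \label{eq:renyi}
\end{equation}
where $\alpha\in(0,1)$, the source $\phi$ is pure, and logarithms have base two. Berta, Cheng, and Yao \cite{BCY} used decoupling to show that block codes of rate $r$ attain the infidelity exponent $\frac{1-\alpha}{\alpha}(I_\alpha-r)$ for $\alpha\in[\frac12,1)$. Cheng \cite{Cheng} obtained this exponent with explicit decoders from the duality between recovery and discrimination. Matching converses at high rates hold for state merging and for special channels, such as dephasing and erasure channels \cite{BCY,MaoFang}.

Both constructions follow \cite{HHWY} in measuring the reference systems of an entire block at once. One can save memory by cutting a stream of length $n$ into independent blocks. At distance $\delta$ below the coherent information the exponent is generically of order $\delta^2$, so these blocks have length of order $\delta^{-2}\log n$. Classical coding theory suggests that one can do better: convolutional codes are far more reliable per unit of memory, and Yudkin and Viterbi found their optimal exponent above the cutoff rate \cite{Yudkin,Viterbi,Forney}. R\'enyi entropy plays a similar role in buffer overflow \cite{Jelinek}.

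Quantum convolutional codes and distillation protocols have mainly been studied algebraically \cite{OT,FGG,WKB}. Pure entanglement can be concentrated in a stream with logarithmic memory \cite{BCG}. Closer to our question is the work on shallow one-dimensional random circuits \cite{Gullans,DNTY}. For Pauli noise, Liu, Du, Liu, and Ma \cite{LDLM} proved that such circuits reach the rate $I_{1/2}$ at depth $O(\log n)$ and the hashing rate at depth $\omega(\log n)$, and that depth $\Omega(\log n)$ is necessary. Sequentially emitted random matrix product codes, which are close to our ensemble, are studied in \cite{MPC} through a spin model for the coherent information. To our knowledge, the optimal tradeoff between rate and memory over all encoders has not been determined before.

Allow the sender $c\log n$ qubits of memory, and put
\begin{equation}
 \alpha(c)=\frac{2c}{2c+1}.
\end{equation}
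Let $Q_{\rm SM}(\rho;c)$ and $Q(\N;c)$ be the optimal rates of state merging and entanglement generation with vanishing error, as defined in Section~\ref{sec:model}. We prove that for every state,
\begin{equation}
 Q_{\rm SM}(\rho;c)=I_{\alpha(c)}(\sR\rangle\sB)_\rho,\qquad c>\tfrac12.
 \label{eq:intro-merging}
\end{equation}
Thus each Petz--R\'enyi coherent information of order in $(\frac12,1)$ is itself an optimal rate, and its order measures the sender's memory. For every channel, every $c>\frac12$, and every integer $k\geq0$, we prove
\begin{equation}
 Q_{\alpha(c)}(\N)\leq Q(\N;c)\leq Q_{\alpha(3(k+3)c)}(\N)+7\cdot2^{-k}\log|\sA|.
 \label{eq:intro-channel}
\end{equation}
The upper bound assumes no additivity, degradability, or symmetry. Taking $k\approx2\log c$ shows that the regularized R\'enyi quantity determines the required memory up to a factor $O(\log c)$, with a rate tolerance $O(c^{-2})$. The lower bound is an equality for Pauli dephasing channels, and for erasure and qubit depolarizing channels in the ranges given in Corollary~\ref{cor:exact}. In these cases, if the channel is noisy, the optimal memory at distance $\delta$ from capacity is of order $\delta^{-1}\log n$. All our converses are strong: above the stated rates the error tends to one.

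The coding bound combines the operator Jensen argument of \cite{BCY} with Viterbi's decomposition of errors into bursts. It gives an error of order $n\chi^{-2(1-\alpha)/\alpha}$, up to boundary terms, for a memory of dimension $\chi$. The classical bound has the number of encoder states in place of $\chi^2$. The converses reduce a long code to a short window, as in \cite{Viterbi,Forney}. A quantum decoder need not act window by window, so we first use the duality to pass to the environment, where windows can be tested in turn. For an arbitrary channel we then turn one reliable window into a source with large R\'enyi coherent information, by filtering its memory at a hierarchy of time scales.

Section~\ref{sec:model} defines the tasks and proves the window reduction. Section~\ref{sec:coding} contains the coding theorem and its version for entanglement transmission. Section~\ref{sec:exact} proves the exact converses, and Section~\ref{sec:general} the converse for arbitrary channels. Section~\ref{sec:conclusions} lists what remains open. Appendix~\ref{app:aux} collects auxiliary facts.

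\section{Streaming protocols and operational duality}
\label{sec:model}

We work in finite dimensions. Write $|\sM|$ for the dimension of $\sM$, $\pi_\sM=I_\sM/|\sM|$, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $P^2=1-F^2$. The maximally entangled state is $\Phi$. The environment of a channel, or the purifying system of a state $\rho_{\sR\sB}$, is $\sE$. Subscripts on a vector, normalized or not, denote marginals of its rank-one operator.

\subsection{The tasks}

A \emph{streaming entanglement-generation code} of length $n$ and memory dimension $\chi$ consists of isometries
\[
 V_t:\sL_{t-1}\to\sM_t\sA_t\sL_t,\qquad |\sL_t|\leq\chi,\quad|\sL_0|=|\sL_n|=1,
\]
and a decoding channel $\mathscr D:\sB^n\to\widehat\sM$. At time $t$, Alice sends $\sA_t$ through $\N$ and releases $\sM_t$, which she never acts on again. With $\sM=\sM_1\cdots\sM_n$, the rate is $\frac1n\log|\sM|$. The error is $P^2$ between the decoded state and $\Phi_{\sM\widehat\sM}$.

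The states that Alice can prepare are exactly those with Schmidt rank at most $\chi$ across every cut between consecutive sites $\sM_t\sA_t$ \cite{Schoen}. Measurements, discarded systems, and unlimited classical memory would not help her. Indeed, each Kraus branch of such an encoder obeys the same rank bound, and she can fix the best branch.

For a pure output $\theta_{\sM\sB\sE}$, the optimal error is given by the duality \cite{KRS}
\begin{equation}
 \min_{\mathscr D}P^2\bigl((\id_\sM\otimes\mathscr D)(\theta_{\sM\sB}),\Phi\bigr)
 =\min_{\sigma_\sE}P^2(\theta_{\sM\sE},\pi_\sM\otimes\sigma_\sE).
 \label{eq:duality}
\end{equation}
By a result of Jen\v cov\'a, this is also the error of discriminating the Weyl rotations of $\theta_{\sM\sB}$; see \cite[Theorem~2.1]{Cheng}. The pretty-good measurement for that problem gives an explicit decoder with at most twice the optimal error \cite{BK}.

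In \emph{streaming state merging}, Alice and Bob hold the $\sR$ and $\sB$ parts of $n$ copies of a pure state $\rho_{\sR\sB\sE}$. At time $t$, Alice receives $\sR_t$ and one half $\sK_t$ of a fresh maximally entangled state shared with Bob. She applies an instrument $\sL_{t-1}\sR_t\sK_t\to\sM_t\sL_t$, which may depend on all earlier outcomes, and releases $\sM_t$. The memories obey the same constraints as above, and all dimensions are fixed in advance. Bob receives the outcomes and applies a channel. The target is $\Phi_{\sM\widehat\sM}\otimes\rho_{\sR\sB\sE}^{\otimes n}$, with $\sR^n\sB^n$ now held by Bob, and the error is again $P^2$. The rate is $\frac1n\log(|\sM|/|\sK|)$, which may be negative.

Refining the instruments and sending the refined outcomes cannot increase the error, so we assume one Kraus operator per outcome. Let $\sJ$ hold the outcome sequence $j$, which has probability $p_j$ and leaves the state $\theta^j$. By Uhlmann's theorem, the optimal error is
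\begin{equation}
 \sum_jp_jP^2\bigl(\theta^j_{\sM\sE^n},\pi_\sM\otimes\rho_\sE^{\otimes n}\bigr)
 =\min_{\sigma_\sJ}P^2\bigl(\theta_{\sM\sJ\sE^n},\pi_\sM\otimes\sigma_\sJ\otimes\rho_\sE^{\otimes n}\bigr).
 \label{eq:merging-error}
\end{equation}
Here $\sigma_\sJ$ is classical, and the equality follows from the Cauchy--Schwarz inequality.

A sequence of protocols has \emph{memory exponent} $c$ if $\chi\leq n^c$ and the dimensions of $\sM_t$ and $\sK_t$ are bounded independently of $t$ and $n$. We define $Q(\N;c)$ and $Q_{\rm SM}(\rho;c)$ as the suprema of the rates achieved by such sequences with vanishing error.

\subsection{Reduction to one window}

A \emph{window} is a set $\cW=(a,b]$ of consecutive times. Its rate is computed from its own registers $\sM_\cW$ and $\sK_\cW$. An \emph{initial condition} is a state of $\sL_a$, together with a fixed history of outcomes in the case of merging. Start from an initial condition, run the steps in $\cW$, and discard $\sL_b$. Evaluate the right side of \eqref{eq:duality}, or of \eqref{eq:merging-error}, on the registers of $\cW$. Let $\eps_\cW$ be the minimum of this value over initial conditions.

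\begin{lemma}[Window reduction]
\label{lem:window}
Consider protocols for either task with memory exponent $c$, rate at least $r$, and error at most $\eps_0<1$, for infinitely many $n$. Let $r'<r$ and $\ell=\ell(n)=o(n)$. For all large such $n$, some window $\cW$ of length $\ell$ has rate at least $r'$ and $\eps_\cW=O(\ell/n)$.
\end{lemma}

\begin{proof}
Partition the times into windows of length $\ell$ and one shorter window. Call a state \emph{admissible} if it has the form of the second argument on the right of \eqref{eq:duality}, or of \eqref{eq:merging-error}, respectively. We claim that every admissible $\tau$ satisfies
\begin{equation}
 F^2(\theta,\tau)\leq\prod_\cW(1-\eps_\cW).
 \label{eq:product}
\end{equation}
We use induction on the number of windows, allowing any initial condition for the first.

Measure the registers of the first window $\cW_1$ so that the outcome distributions $p,q$ under $\theta,\tau$ have the same fidelity as the two marginals \cite{FC}. For merging, both states are classical on $\sJ_{\cW_1}$, so this measurement can be chosen to read $\sJ_{\cW_1}$. Let $\theta^x,\tau^x$ be the conditional states of the remaining windows. Then
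\[
 F(\theta,\tau)\leq\sum_x\sqrt{p_xq_x}\,F(\theta^x,\tau^x)\leq\sqrt{1-\eps_{\cW_1}}\;\max_xF(\theta^x,\tau^x).
\]
Each $\tau^x$ is admissible. The measurement commutes with all later steps, so $\theta^x$ is the output of those steps from some initial condition. This proves \eqref{eq:product}.

It follows that $\sum_\cW\eps_\cW\leq-\ln(1-\eps_0)$. The rates of all windows are bounded, so $\Omega(n/\ell)$ of the full windows have rate at least $r'$. The best of these has the required error.
\end{proof}

\section{Error analysis of convolutional coding}
\label{sec:coding}

\begin{theorem}[Convolutional random coding bound]
\label{thm:coding}
Let $\rho_{\sR\sB\sE}$ be pure, and let $v$ be the number of distinct eigenvalues of $\rho_\sE$. Let $\alpha\in[\frac12,1)$ and $s=\frac{1-\alpha}\alpha$. Let $d\geq1$ be an integer with
\[
 \zeta\coloneqq\bigl(vd\,2^{-I_\alpha(\sR\rangle\sB)_\rho}\bigr)^s<1.
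\]
For all $n\geq1$ and $\chi\geq2$, there is a streaming merging protocol with memory dimension $\chi$, $|\sM_t|=d$, $|\sK_t|=1$, and error at most
\begin{equation}
 \frac1s\left[\frac{\zeta}{1-\zeta}\bigl(n\chi^{-2s}+2\chi^{-s}\bigr)+\zeta^n\right].
 \label{eq:coding}
\end{equation}
If $\rho_{\sR\sB}=\N(\phi_{\sR\sA})$ for a pure source $\phi$, some streaming entanglement-generation code with these parameters obeys the same bound.
\end{theorem}

\begin{corollary}
\label{cor:achievability}
For $c>\frac12$, we have $Q_{\rm SM}(\rho;c)\geq I_{\alpha(c)}(\sR\rangle\sB)_\rho$ and $Q(\N;c)\geq Q_{\alpha(c)}(\N)$.
\end{corollary}

\subsection{The encoding ensemble}

Restrict $\sE$ to the support of $\rho_\sE$, and enlarge $\sR$ so that $|\sR|=dq$ for an integer $q$. Neither change affects $I_\alpha$. A memory $\sL$ of dimension $\chi$ starts in $\ket0$. At time $t$, Alice applies an independent Haar unitary
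\[
 U_t:\sL\sR_t\to\sL\sM_t\sJ_t,\qquad|\sJ_t|=q,
\]
and measures $\sJ_t$ in a fixed basis. At time $n$ she also measures $\sL$. Let $\Lambda:\sR^n\to\sL\sM\sJ_1\cdots\sJ_n$ be the resulting channel, and let $\bar\eps$ be the Haar average of the error \eqref{eq:merging-error}.

Applied to $\phi^{\otimes n}$, each outcome leaves a pure state on $\sM\sA^n$ with Schmidt rank at most $\chi$ across every cut. Alice can prepare any one of these states directly. By \eqref{eq:duality}, some choice of unitaries and outcome gives a code with error at most $\bar\eps$. It therefore suffices to bound $\bar\eps$.

\subsection{Error analysis}

\begin{proof}[Proof of Theorem~\ref{thm:coding}]
Write $\rho=\rho_{\sR\sE}$, $\tau=I_\sR\otimes\rho_\sE$, and $\theta=\Lambda(\rho^{\otimes n})$. Relative entropy in nats is at least $-\ln F^2\geq P^2$. By its chain rule, the error \eqref{eq:merging-error} is at most the relative entropy between $\theta$ and $\pi\otimes\rho_\sE^{\otimes n}$, where $\pi$ is maximally mixed on the output of $\Lambda$. That relative entropy equals
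\[
 \Tr\bigl[\theta\ln\bigl(\chi(dq)^n\theta\bigr)\bigr]-\Tr\bigl[\rho^{\otimes n}\ln\tau^{\otimes n}\bigr].
\]
The adjoint $\Lambda^*$ is unital. As in \cite{BCY}, apply the operator Jensen inequality \cite{HP} first to $\Lambda^*$ and then to the Haar average:
\begin{equation}
 \bar\eps\leq\Tr\Bigl[\rho^{\otimes n}\Bigl(\ln\bigl(\chi(dq)^n\Exp\Lambda^*\Lambda(\rho^{\otimes n})\bigr)-\ln\tau^{\otimes n}\Bigr)\Bigr].
 \label{eq:jensen}
\end{equation}
For singular operators, add a small multiple of the identity inside the logarithm, and remove it after using \eqref{eq:moment} below.

\emph{The second moment.}
Let $\mathscr P$ be the completely depolarizing channel and $\mathscr M$ the dephasing in the measurement basis. By Schur's lemma, the Haar twirl of a unital channel $\Psi$ in dimension $N$ is $\lambda\id+(1-\lambda)\mathscr P$. Here $\lambda=(\operatorname{tr}\Psi-1)/(N^2-1)$, and $\operatorname{tr}\Psi$ is the trace of $\Psi$ as a linear map. Take
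\[
 \Psi=\Psi_\sL\otimes\id_{\sM_t}\otimes\mathscr M_{\sJ_t},\qquad\Psi_\sL\in\{\id,\mathscr M,\mathscr P\}.
\]
Then $\operatorname{tr}\Psi$ is $d^2q$ times $\chi^2$, $\chi$, or $1$. Hence $\lambda$ is nonnegative and at most $1/q$, $1/(\chi q)$, or $1/(\chi^2q)$, respectively.

Average $\Lambda^*\Lambda$ over $U_n,U_{n-1},\ldots,U_1$, in this order. The first twirl has $\Psi_\sL=\mathscr M$. Each twirl produces a mixture of $\id_\sL\otimes\id_{\sR_t}$ and $\mathscr P_\sL\otimes\mathscr P_{\sR_t}$, and the factor on $\sL$ enters the next twirl. At the end, preparing $\ket0$ and projecting onto it contributes $1$ for $\id_\sL$ and $1/\chi$ for $\mathscr P_\sL$.

Let $S$ be the set of times at which the identity is chosen. Let $a$ count the $t<n$ with $t\in S$ and $t+1\notin S$. Let $|\partial S|$ count the $t<n$ for which exactly one of $t,t+1$ lies in $S$. The coefficient of $S$ is at most
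\[
 q^{-|S|}\chi^{-2a-\mathbf1[n\in S]-\mathbf1[1\notin S]}=q^{-|S|}\chi^{-|\partial S|-1}.
\]
Since $\mathscr P_\sR(\rho)=\tau/(dq)$, we obtain
\begin{equation}
 \chi(dq)^n\Exp\Lambda^*\Lambda(\rho^{\otimes n})\leq\sum_{S\subseteq\{1,\ldots,n\}}\chi^{-|\partial S|}\,(d\rho)^{\otimes S}\otimes\tau^{\otimes S^c}.
 \label{eq:moment}
\end{equation}

\emph{Reduction to a classical chain.}
Let $\hat\rho$ be the pinching of $\rho$ by the eigenspaces of $\tau$. Then $\hat\rho$ commutes with $\tau$, and $\rho\leq v\hat\rho$. Substitute this bound in \eqref{eq:moment} and use operator monotonicity of the logarithm. All operators inside the logarithms now commute, and \eqref{eq:jensen} becomes
\begin{equation}
 \bar\eps\leq\Exp\ln\sum_S\chi^{-|\partial S|}\prod_{t\in S}Z_t.
 \label{eq:ising}
\end{equation}
The $Z_t$ are independent outcomes of measuring $vd\,\hat\rho\tau^{-1}$ in the state $\rho$, or equivalently in $\hat\rho$. Data processing and \eqref{eq:dual-one} give
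\[
 \Exp Z_t^s=(vd)^s\Tr[\hat\rho^{1+s}\tau^{-s}]\leq\zeta.
\]

\emph{Summation over bursts.}
Each $S$ is the union of its maximal intervals, and $|\partial S|$ is additive over them. The sum in \eqref{eq:ising} is therefore at most $\prod_\cI(1+\chi^{-|\partial\cI|}\prod_{t\in\cI}Z_t)$, where $\cI$ ranges over all nonempty intervals. Since $\ln(1+x)\leq x^s/s$ for $0<s\leq1$,
\[
 \bar\eps\leq\frac1s\sum_\cI\chi^{-s|\partial\cI|}\zeta^{|\cI|}.
\]
For each length below $n$, two intervals have $|\partial\cI|=1$, and at most $n$ have $|\partial\cI|=2$. The full interval contributes $\zeta^n$. This proves \eqref{eq:coding}.
\end{proof}

\begin{remark}
Only second moments enter, so exact unitary $2$-designs suffice. Ising expansions such as \eqref{eq:moment} are familiar from random tensor networks \cite{RTN}. The right side of \eqref{eq:ising} is the free energy of an Ising chain in a random field, and the power $\chi^{-2s}$ corresponds to the singularity found by Derrida and Hilhorst \cite{DH}.
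\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:achievability}]
Let $0\leq r<I_{\alpha(c)}$. By continuity, there is $\alpha\in(\frac12,\alpha(c))$ with $r<I_\alpha$, and then $2cs>1$. Group the copies into blocks of a fixed size $b$. The quantity $I_\alpha$ is additive, and $\rho_\sE^{\otimes b}$ has at most $(b+1)^{|\sE|}$ distinct eigenvalues. So for large $b$ there is $d>2^{br}$ such that $\zeta<1$ for $\rho^{\otimes b}$.

Processing a block one copy at a time multiplies the memory dimension by a constant $C$. With $\chi=\lfloor n^c/C\rfloor$, the bound \eqref{eq:coding} tends to zero. The fewer than $b$ leftover copies are teleported in merging and unused in channel coding. For merging at a negative rate, first adjoin a maximally entangled state of sufficiently large rank $|\sK_t|$ to each copy; this adds $\log|\sK_t|$ to $I_\alpha$. For channels, apply the argument to each source on $\sA^u$.
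\end{proof}

\subsection{Entanglement transmission}

A \emph{causal encoder} is a sequence of channels $\sL_{t-1}\sM_t'\to\sA_t\sL_t$. It receives the message registers $\sM'_t$ one at a time. Define $Q_{\rm ET}(\N;c)$ as before, with each $\sM_t'$ maximally entangled with $\sM_t$. Such an encoder also generates entanglement with the same memory. Hence $Q_{\rm ET}(\N;c)\leq Q(\N;c)$, and all our channel converses apply to it.

\begin{proposition}
\label{prop:et}
Let $c>\frac12$. If the source $\phi_{\sR\sA^u}$ is maximally entangled on its support, then $Q_{\rm ET}(\N;c)\geq\frac1uI_{\alpha(c)}(\sR\rangle\sB^u)$. Moreover, $Q_{\rm ET}(\N;c+\frac12)\geq Q_{\alpha(c)}(\N)$ for every channel.
\end{proposition}

\begin{proof}
We may assume that the rates are positive. Take $\sR$ minimal. In the proof of Corollary~\ref{cor:achievability}, let $d$ be a power of $|\sR|$, so that the reference need not be enlarged. Start the memory in a uniformly random basis state $\ket x$ known to Bob; the error bound is unchanged.

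Let $n'$ be the number of blocks and $N_{jx}=\bra jU_{n'}\cdots U_1\ket x$, where $j$ includes the last memory outcome. The unnormalized branch $(x,j)$ is
\[
 (\chi q^{n'})^{-1/2}(I_\sM\otimes N_{jx}^{\mathsf T})\ket\Phi_{\sM\sM'}.
\]
The same ensemble arises if Alice chooses $j$ uniformly, runs the transposed circuit in reverse order on the message, and finally measures her memory to get $x$. Fix the best unitaries and the best $j$. This encoder is causal. The channel is not constant, so a repetition code sends the $O(\log n)$ bits of $x$ with vanishing error in $o(n)$ further uses. This proves the first claim.

Now let $\phi$ be any source, with output $\rho$. Some eigenprojection $\Pi$ of $\phi_\sR^{\otimes b}$ has probability $p\geq(b+1)^{-|\sR|}$. The projected source is maximally entangled on its support, and its output is $\rho'=\Pi\rho^{\otimes b}\Pi/p$. Put $s=1/(2c)$. Compression does not increase Schatten norms, so \eqref{eq:dual-two} and \eqref{eq:dual-one} give
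\[
 I_{\alpha(c+1/2)}(\rho')\geq-\widetilde D_{1+s}(\rho'_{\sR\sE}\|I\otimes\rho_\sE^{\otimes b})\geq bI_{\alpha(c)}(\rho)+\tfrac{1+s}s\log p.
\]
Apply the first claim and let $b\to\infty$.
\end{proof}

\section{Exact converse bounds}
\label{sec:exact}

A window touches the rest of the protocol through two memories. Handing both to Bob is worth at most $2\log\chi$ ebits. The two converses below exhibit a fluctuation that exceeds this allowance and has probability much larger than $1/n$.

\subsection{State merging}

\begin{theorem}[Optimal rate of streaming state merging]
\label{thm:merging}
Let $c>0$. Every sequence of streaming merging protocols with memory exponent $c$ and rate at least $r>I_{\alpha(c)}(\sR\rangle\sB)_\rho$ has error tending to one. In particular, \eqref{eq:intro-merging} holds for all $c>\frac12$.
\end{theorem}

The estimate for a single window follows the smoothing and pinching method used for block converses \cite{LYH,BCY}.

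\begin{proof}
\emph{A testing bound.}
Fix a window $\cW$ of length $\ell$ and an optimal initial condition, and write $\sM=\sM_\cW$. Let $\sG$ consist of a purification of the initial memory, the final memory, and Bob's halves of $\sK_\cW$. Then $|\sG|\leq\chi^2|\sK_\cW|$. The window acts by operators $N_j:\sR^\ell\to\sM\sG$ with $\sum_jN_j^\dagger N_j=I$.

Apply \eqref{eq:uhlmann} to each outcome with $p_j>0$, enlarging $\sB$ if necessary. This gives vectors $\xi^j$ with
\[
 \xi^j_{\sM\sE^\ell}\leq p_j\,\pi_\sM\otimes\rho_\sE^{\otimes\ell},
 \qquad
 \sum_j\bigl\|N_j\ket\rho^{\otimes\ell}-\ket{\xi^j}\bigr\|^2=\eps_\cW.
\]
The vector $\ket\xi=\sum_jN_j^\dagger\ket{\xi^j}$ lies within $\sqrt{\eps_\cW}$ of $\ket\rho^{\otimes\ell}$. The Cauchy--Schwarz inequality and \eqref{eq:dimension} give
\[
 \xi_{\sR^\ell\sE^\ell}\leq\sum_jp_j^{-1}N_j^\dagger\,\xi^j_{\sM\sG\sE^\ell}\,N_j\leq\frac{|\sG|}{|\sM|}\,\tau^{\otimes\ell},
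 \qquad\tau=I_\sR\otimes\rho_\sE.
\]
Let $T$ be a projection on $\sR^\ell\sE^\ell$. Since $\|T\ket\rho^{\otimes\ell}\|\leq\|T\ket\xi\|+\sqrt{\eps_\cW}$, we conclude that
\begin{equation}
 \Tr[\tau^{\otimes\ell}T]\leq\frac{|\sM|}{4|\sG|}\Tr[\rho_{\sR\sE}^{\otimes\ell}T]
 \quad\Longrightarrow\quad
 \eps_\cW\geq\frac14\Tr[\rho_{\sR\sE}^{\otimes\ell}T].
 \label{eq:test}
\end{equation}

\emph{Choice of the test.}
Put $s=1/(2c)$ and fix $r'\in(I_{\alpha(c)},r)$. Let $\hat\rho$ be the pinching of $\rho_{\sR\sE}^{\otimes b}$ by the $v_b\leq(b+1)^{|\sE|}$ eigenspaces of $\tau^{\otimes b}$. Let $X$ be the outcome of measuring $\log\hat\rho-\log\tau^{\otimes b}+br'$ on the support of $\hat\rho$, in the state $\hat\rho$. The pinching inequality and \eqref{eq:dual-one} give
\[
 \Exp2^{sX}\geq v_b^{-(1+s)}\,2^{sb(r'-I_{\alpha(c)})}.
\]
Fix $b$ so large that this exceeds one. Apply Lemma~\ref{lem:ruin} with $h=2c\log n+2$. It supplies $s'<s$ and $m=O(\log n)$ such that
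\[
 \Pr[X_1+\cdots+X_m\geq h]\geq2^{-s'h}=\Omega(n^{-s'/s}).
\]
Let $\ell=bm$, and let $T$ be the spectral projection of this event. It is invariant under the pinching of each block, so the displayed probability is $\Tr[\rho_{\sR\sE}^{\otimes\ell}T]$. On the range of $T$ we have $\tau^{\otimes\ell}\leq2^{\ell r'-h}\hat\rho^{\otimes m}$.

If $\cW$ has length $\ell$ and rate at least $r'$, then $2^{\ell r'-h}\leq|\sM|/(4|\sG|)$. By \eqref{eq:test}, every such window has $\eps_\cW=\Omega(n^{-s'/s})$. If the error of the protocols did not tend to one, Lemma~\ref{lem:window} would give one with $\eps_\cW=O(\log n/n)$, a contradiction. Corollary~\ref{cor:achievability} gives the matching lower bound for $c>\frac12$.
\end{proof}

\subsection{Dephasing, depolarizing, and erasure channels}

For a finite family of channels $\N_z$ and a distribution $p$, write $\N_p=\sum_zp(z)\N_z$. The next bound applies the usual change of measure, used for quantum erasure block codes in \cite{MaoFang}, to a window.

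\begin{theorem}
\label{thm:mixture}
Let $c>0$ and $D(q\|p)<\infty$. Every sequence of streaming codes for $\N_p$ with memory exponent $c$ and rate at least $r>Q(\N_q)+2cD(q\|p)$ has error tending to one.
\end{theorem}

\begin{proof}
Choose $r'<r$ and $\delta,\lambda>0$ with
\[
 \lambda\bigl(D(q\|p)+\delta\bigr)<1,\qquad\lambda\bigl(r'-Q(\N_q)\bigr)>2c.
\]
Take a window $\cW$ of length $\ell=\lceil\lambda\log n\rceil$ and rate at least $r'$, with an optimal initial condition, and write $\sM=\sM_\cW$. Let $\sG$ consist of a purification of the initial memory and the final memory. By \eqref{eq:duality}, some decoder on $\sB^\ell\sG$ has error $\eps_\cW$.

Use the same preparation and decoder with $\N_q^{\otimes\ell}$, and call the error $e$. The Fano inequality for coherent information, data processing, and subadditivity give
\[
 (1-2e)\log|\sM|-1\leq H(\sB^\ell\sG)-H(\sE^\ell)\leq\ell Q(\N_q)+2c\log n.
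\]
Hence $e\geq e_0$ for a constant $e_0>0$ and all large $n$.

The error is affine in the channel. Thus $e$ and $\eps_\cW$ are the averages of one function $z^\ell\mapsto e(z^\ell)\in[0,1]$ under $q^{\otimes\ell}$ and $p^{\otimes\ell}$. The law of large numbers for $\log(q/p)$ gives
\[
 \eps_\cW\geq2^{-\ell(D(q\|p)+\delta)}\bigl(e_0-o(1)\bigr).
\]
By the choice of $\lambda$, this exceeds any constant multiple of $\log n/n$ for large $n$. Lemma~\ref{lem:window} completes the proof.
\end{proof}

Let $H_\alpha(p)=\frac1{1-\alpha}\log\sum_zp(z)^\alpha$ be the R\'enyi entropy.

\begin{corollary}[Exact memory-limited capacities]
\label{cor:exact}
Let $c>\frac12$ and $\alpha=\alpha(c)$. In each case below, $Q_{\rm ET}(\N;c)=Q(\N;c)=Q_\alpha(\N)$, and the strong converse holds.
\begin{enumerate}
\item If $\N$ applies the power $Z^z$ of the Weyl phase operator with probability $p(z)$, where $0\leq z<|\sA|$, then
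\[
 Q(\N;c)=\log|\sA|-H_\alpha(p).
\]
\item Let $\N$ be the qubit depolarizing channel with total Pauli error probability $p$. If
$3(p/3)^\alpha\leq0.0444\,[(1-p)^\alpha+3(p/3)^\alpha]$, then
\[
 Q(\N;c)=1-H_\alpha\bigl(1-p,\tfrac p3,\tfrac p3,\tfrac p3\bigr).
\]
The condition holds for all $c>\frac12$ when $p\leq7\cdot10^{-4}$, and for all large $c$ when $p<0.0444$.
\item If $\N$ erases its input with probability $p>0$ and $|\sA|^{1/c}\leq(1-p)/p$, then
\[
 Q(\N;c)=-2c\log\bigl((1-p)|\sA|^{-1/(2c)}+p|\sA|^{1/(2c)}\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Each right side is the value of $I_\alpha$ for the maximally entangled source. It is therefore a lower bound on $Q_\alpha(\N)$, and on $Q_{\rm ET}(\N;c)$ by Proposition~\ref{prop:et}. Both of these are at most $Q(\N;c)$, which we bound by Theorem~\ref{thm:mixture}.

In (1) and (2), write $p(z)$ for the distribution of the Pauli error and take $q(z)\propto p(z)^\alpha$. Then $H(q)-2cD(q\|p)=H_\alpha(p)$. It remains to know that $Q(\N_q)=\log|\sA|-H(q)$. This holds for dephasing \cite{DS}, and for qubit depolarizing noise of total error probability at most $0.0444$ \cite[Theorem~1]{LowNoise}.

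In (3), put $s=1/(2c)$ and $\Sigma=(1-p)|\sA|^{-s}+p|\sA|^s$, and take the erasure probability $q=p|\sA|^s/\Sigma$. The hypothesis gives $q\leq\frac12$, so $Q(\N_q)=(1-2q)\log|\sA|$ \cite{BDS}. Substitution yields $Q(\N_q)+2cD(q\|p)=-2c\log\Sigma$.
\end{proof}

\begin{remark}
Suppose $Q(\N)>0$ and the Choi operator of $\N$ has full rank. Then $\N$ is a nontrivial mixture of a constant channel $\N_0$ and another channel. Passing to $(1-t)\N+t\N_0$ costs relative entropy $O(t^2)$. By convexity of coherent information in the channel, the new capacity is at most $(1-t)Q(\N)$. Theorem~\ref{thm:mixture}, with $t$ a small multiple of $1/c$, gives $Q(\N)-Q(\N;c)=\Omega(1/c)$ as $c\to\infty$. If a source on finitely many uses attains the capacity, Corollary~\ref{cor:achievability} gives the matching bound $O(1/c)$.
\end{remark}

\section{A converse for arbitrary channels}
\label{sec:general}

\begin{theorem}[General converse]
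\label{thm:general}
Let $\N$ be any channel with $|\sA|\geq2$, let $c\geq\frac12$, and let $k\geq0$ be an integer. Every sequence of streaming codes with memory exponent $c$ and rate at least
\[
 r>Q_{\alpha(3(k+3)c)}(\N)+7\cdot2^{-k}\log|\sA|
\]
has error tending to one.
\end{theorem}

We construct a good source from a good code. The code itself may be a poor source: a rare memory state can cause many failures in a row, and such events can dominate a R\'enyi quantity. Projecting these states out can create new failures. We therefore use stricter projections at sparser times, which makes each further failure cost another small factor in amplitude.

\begin{proof}
Suppose the error is bounded away from one for infinitely many $n$, and fix $r'<r$. Set
\[
 \chi=n^c,\qquad u=\Bigl\lfloor\frac{\log\chi}{\log|\sA|}\Bigr\rfloor,\qquad\ell=2^ku,\qquad
 \eta=\frac{(\log n)^2}n,\qquad\gamma=\eta^{1/(k+2)},\qquad\kappa=\chi^6.
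\]
For large $n$, Lemma~\ref{lem:window} gives a window of length $\ell$ with rate at least $r'$ and error at most $\eta\leq\frac12$. From now on $\sM$ is the register of this window, and implied constants depend only on $k$ and $c$.

\emph{Step 1: ideal operators.}
Divide the window into $2^k$ blocks of $u$ uses. Relabel the memories at the block boundaries as $\sL_0,\ldots,\sL_{2^k}$. Let $\omega_0$ be the optimal initial state and $\omega_t$ the resulting state of $\sL_t$. Restrict each $\sL_t$ to the support of $\omega_t$. For an interval $\cI=(a,b]$ of blocks, let
\[
 W_\cI:\sL_a\to\sM_\cI\sB_\cI\sE_\cI\sL_b
\]
be the isometry formed by the encoder and the channel. Call $\cI$ \emph{dyadic} if its length is a power of two that divides $a$.

The vector associated with $W_\cI\omega_a^{1/2}$ purifies the marginal of the window on $\sM_\cI\sE_\cI$. That marginal has squared purified distance at most $\eta$ from some $\pi\otimes\sigma_\cI$. Enlarge the channel output if necessary. Then \eqref{eq:uhlmann} gives, for each dyadic $\cI$, a decomposition $W_\cI=G_\cI+\Delta_\cI$ with
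\begin{equation}
 \Tr[\Delta_\cI\omega_a\Delta_\cI^\dagger]\leq\eta,
 \qquad
 \Tr_{\sB_\cI\sL_b}[G_\cI\omega_aG_\cI^\dagger]\leq\pi_{\sM_\cI}\otimes\sigma_\cI.
 \label{eq:ideal}
\end{equation}

\emph{Step 2: the filters.}
For $0\leq a<2^k$, define the following operator on $\sL_a$, with $W_{(a,a]}=I$:
\[
 \Gamma_a=\sum_{b=a}^{2^k-1}W_{(a,b]}^\dagger\Bigl(\frac\eta\chi\,\omega_b^{-1}+\sum_{\cI=(b,\,\cdot\,]\text{ dyadic}}\Delta_\cI^\dagger\Delta_\cI\Bigr)W_{(a,b]}.
\]
For $a\leq b<2^k$ and dyadic $\cI=(a,\,\cdot\,]$, it satisfies
\begin{equation}
 \Tr[\omega_a\Gamma_a]=O(\eta),\qquad
 \Delta_\cI^\dagger\Delta_\cI\leq\Gamma_a,\qquad
 W_{(a,b]}^\dagger\Gamma_bW_{(a,b]}\leq\Gamma_a.
 \label{eq:risk}
\end{equation}
Let $2^{\nu(t)}$ be the largest power of two dividing $t$, with $\nu(0)=k$. Let $\Pi_t$ be the spectral projection of $\Gamma_t$ onto $[0,\gamma^{\nu(t)+1}]$. Since $\frac\eta\chi\Pi_t\omega_t^{-1}\Pi_t\leq I$ and $1/\eta\leq\chi^2$, we have
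\begin{equation}
 \Pi_t\leq(\chi/\eta)\,\omega_t\leq\chi^3\omega_t.
 \label{eq:flat}
\end{equation}
Define the filtered evolution $X_\cI$ recursively. For one block, $X_\cI=W_\cI$. For a dyadic interval with halves $\cI'=(a,t]$ and $\cI''=(t,b]$, set $X_\cI=X_{\cI''}\Pi_tX_{\cI'}$.

\emph{Step 3: a submultiplicative weight.}
For an operator $Y:\sL_a\to\sM_\cI\sB_\cI\sE_\cI\sL_b$, put
\[
 \wt(Y)=\chi\min\bigl\{\Tr\sigma:\ \sigma\geq0,\ \Tr_{\sB_\cI\sL_b}[YY^\dagger]\leq\pi_{\sM_\cI}\otimes\sigma\bigr\}.
\]
Then $\wt(Y_1+Y_2)\leq2\wt(Y_1)+2\wt(Y_2)$. For operators on adjacent intervals,
\[
 \wt(Y''Y')\leq\wt(Y'')\wt(Y').
\]
To see this, apply \eqref{eq:dimension} to the shared memory in $\Tr_{\sB}[Y'Y'^\dagger]$, and then conjugate by $Y''$.

Equations \eqref{eq:ideal} and \eqref{eq:flat} give $\wt(G_\cI\Pi_a)\leq\chi^4\leq\kappa$. For a single block we also have $\wt(W_\cI\Pi_a)\leq2\kappa$. Indeed, its marginal on $\sM_\cI$ has rank at most $\chi^2|\sA|^u\leq\chi^3$ and squared fidelity at least $\frac12$ with $\pi$, so $|\sM_\cI|\leq2\chi^3$. The encoder maps $\Pi_a$ to an operator whose marginal on $\sM_\cI\sA^u$ has trace at most $\chi$, and is therefore at most $\chi I$. Applying the complementary channel gives $\wt(W_\cI\Pi_a)\leq\chi^2|\sM_\cI||\sA|^u\leq2\kappa$.

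\emph{Step 4: the expansion.}
We claim that every dyadic $\cI=(a,b]$ of length $2^j$ admits a decomposition $X_\cI=G_\cI+\sum_{m=1}^{2^{j+1}-1}Y_\cI^{(m)}$ with
\begin{equation}
 \|Y_\cI^{(m)}x\|=O\bigl(\gamma^{(m-1-j)/2}\bigr)\,\|\Gamma_a^{1/2}x\|,
 \qquad
 \wt\bigl(Y_\cI^{(m)}\Pi_a\bigr)=O(\kappa^{m+1}).
 \label{eq:expansion}
\end{equation}
Here $x$ is any vector of $\sL_a$ and an auxiliary system. For $j=0$, take $Y_\cI^{(1)}=\Delta_\cI$.

Let $j\geq1$, and mark the operators of the two halves by primes. The midpoint $t$ has $\nu(t)=j-1$. Write $\Pi=\Pi_t$. Its definition and \eqref{eq:risk} give
\begin{equation}
\begin{gathered}
 \|\Gamma_t^{1/2}\Pi\|\leq\gamma^{j/2},\qquad\|G''\Pi\|\leq2,\\
 \|(I-\Pi)W'x\|\leq\gamma^{-j/2}\|\Gamma_a^{1/2}x\|,\qquad
 \|\Gamma_t^{1/2}\Pi G'x\|\leq2\|\Gamma_a^{1/2}x\|.
\end{gathered}
\label{eq:four}
\end{equation}
The second and fourth bounds use $G=W-\Delta$. Insert the decompositions of the halves in $X''\Pi X'-G_\cI$, and assign indices to the resulting terms as follows:
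\[
\begin{array}{c|cccc}
 \text{term}&G''\Pi G'-G_\cI&G''\Pi Y'^{(m)}&Y''^{(m)}\Pi G'&Y''^{(m'')}\Pi Y'^{(m')}\\\hline
 \text{index}&1&m+1&m+1&m'+m''+1
\end{array}
\]
Each term has the weight required by its index, by Step~3. For the norm of the first term, write
\[
 G''\Pi G'-G_\cI=\Delta_\cI-W''(I-\Pi)W'-W''\Pi\Delta'-\Delta''\Pi G'.
\]
By \eqref{eq:risk} and \eqref{eq:four}, its action on $x$ has norm at most $(4+\gamma^{-j/2})\|\Gamma_a^{1/2}x\|$. For the second and third terms, the induction hypothesis and \eqref{eq:four} give the coefficient $O(\gamma^{(m-j)/2})$. For the last term they give
\[
 O\bigl(\gamma^{(m''-j)/2}\,\gamma^{j/2}\,\gamma^{(m'-j)/2}\bigr)=O\bigl(\gamma^{(m'+m''-j)/2}\bigr).
\]
These are the coefficients required by \eqref{eq:expansion}. Collecting the boundedly many terms of each index proves the claim.

\emph{Step 5: the source.}
Let $\cI=(0,2^k]$, let $\ket\Omega_{\sL'\sL_0}$ purify $\omega_0$ with $|\sL'|\leq\chi$, and put
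\[
 \ket\Theta=X_\cI\Pi_0\ket\Omega,\qquad\sR=\sM\,\sL'\,\sL_{2^k}.
\]
The filters act only on memories. So $\Theta$ is the output of $\ell$ channel uses on an unnormalized pure source with reference $\sR$. Inserting the filters one at a time, starting from the last, gives
\[
 \bigl\|\ket\Theta-W_\cI\ket\Omega\bigr\|\leq\sum_t\sqrt{\Tr[\omega_t(I-\Pi_t)]}=O\Bigl(\sqrt{\eta/\gamma^{k+1}}\Bigr)=O(\sqrt\gamma).
\]
Hence $\|\Theta\|\to1$.

By Step~4, $\Theta=\sum_{m=0}^{2^{k+1}-1}y^m$, where $y^0=G_\cI\Pi_0\Omega$ and $y^m=Y_\cI^{(m)}\Pi_0\Omega$. We have $\|\Gamma_0^{1/2}\Pi_0\|\leq\gamma^{(k+1)/2}$ and $\omega_0\leq I$. Together with \eqref{eq:dimension} for $\sL'\sL_{2^k}$, this yields
\[
 \|y^m\|=O(\gamma^{m/2}),\qquad
 y^m_{\sR\sE}\leq O\Bigl(\frac{\chi\kappa^{m+1}}{|\sM|}\Bigr)I_\sR\otimes\sigma_\sE.
\]
One state $\sigma_\sE$ serves for all $m$: take the uniform mixture of the normalized optimizers in the weights.

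Let $\alpha=\alpha(3(k+3)c)$, so that $s=\frac{1-\alpha}\alpha=\frac1{6(k+3)c}$, and let $\beta=1/(1-s)$. Regard vectors as operators from $\sB$ to $\sR\sE$. The triangle inequality and \eqref{eq:holder} give
\[
 \|\sigma_\sE^{-s/2}\Theta\|_{2\beta}=O\Bigl(\Bigl(\frac{\chi\kappa}{|\sM|}\Bigr)^{s/2}\Bigr)\sum_{m=0}^{2^{k+1}-1}(\gamma^{1-s}\kappa^s)^{m/2}.
\]
Since $s(k+3)<1$,
\[
 \gamma^{1-s}\kappa^s=n^{-\frac{1-s}{k+2}+\frac1{k+3}+o(1)}\longrightarrow0,
\]
so the sum is bounded. Apply \eqref{eq:schatten} and \eqref{eq:dual-two} to the normalized vector $\Theta/\|\Theta\|$. This gives
\[
 \ell\,Q_\alpha(\N)\geq I_\alpha(\sR\rangle\sB^\ell)\geq\log|\sM|-7\log\chi-O(1).
\]
Divide by $\ell$, let $n\to\infty$, and then let $r'\uparrow r$. We obtain $r\leq Q_\alpha(\N)+7\cdot2^{-k}\log|\sA|$, contrary to the hypothesis.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The Petz--R\'enyi coherent information, which enters block coding through an error exponent, is the exact rate of state merging for a sender with $c\log n$ qubits of memory, for every $c>\frac12$. It is also the exact capacity for the channels of Corollary~\ref{cor:exact}. For every channel, its regularization bounds the memory-limited capacity from both sides.

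Three questions remain open. First, we have not proved $Q(\N;c)=Q_{\alpha(c)}(\N)$ for general channels, and we do not know whether the logarithmic loss in Theorem~\ref{thm:general} is necessary. Second, the converses of Section~\ref{sec:exact} hold for $c\leq\frac12$, but our coding bound does not match them there. This range corresponds to rates at or below the cutoff rate in classical convolutional coding. Third, we have placed no limit on the memory of the decoder.

\appendix
\section{Auxiliary lemmas}
\label{app:aux}

\subsection{Two standard inequalities}

Every positive operator $O_{\mathsf X\mathsf Y}$ satisfies
\begin{equation}
 O_{\mathsf X\mathsf Y}\leq|\mathsf X|\,I_{\mathsf X}\otimes\Tr_{\mathsf X}O_{\mathsf X\mathsf Y}.
 \label{eq:dimension}
\end{equation}
Let $\theta$ be a unit vector on $\mathsf X\mathsf Y$ with $|\mathsf Y|\geq|\mathsf X|$, and let $\sigma_{\mathsf X}$ be a state. Then some vector $\xi$ satisfies
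\begin{equation}
 \xi_{\mathsf X}\leq\sigma_{\mathsf X},\qquad\|\theta-\xi\|^2=P^2(\theta_{\mathsf X},\sigma_{\mathsf X}).
 \label{eq:uhlmann}
\end{equation}
Take for $\xi$ the projection of $\theta$ onto the purification of $\sigma_{\mathsf X}$ given by Uhlmann's theorem.

\subsection{R\'enyi dualities}

The sandwiched divergence is
\[
 \widetilde D_\beta(\rho\|\sigma)=\frac1{\beta-1}\log\Tr\Bigl[\bigl(\sigma^{\frac{1-\beta}{2\beta}}\rho\,\sigma^{\frac{1-\beta}{2\beta}}\bigr)^\beta\Bigr].
\]
For $\beta>1$ it obeys data processing and is at most the max-relative entropy \cite{Tomamichel}. Let $\rho_{\sR\sB\sE}$ be pure, $\alpha\in(0,1)$, and $s=\frac{1-\alpha}\alpha$. The duality of \cite{TBH} states that
\begin{equation}
 I_\alpha(\sR\rangle\sB)_\rho=-\widetilde D_{1+s}(\rho_{\sR\sE}\|I_\sR\otimes\rho_\sE).
 \label{eq:dual-one}
\end{equation}
Now let $s<1$ and $\beta=1/(1-s)$, so that $1/\alpha+1/\beta=2$. For every state $\sigma_\sE$,
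\begin{equation}
 I_\alpha(\sR\rangle\sB)_\rho\geq\min_{\sigma_\sB}\widetilde D_\alpha(\rho_{\sR\sB}\|I_\sR\otimes\sigma_\sB)\geq-\widetilde D_\beta(\rho_{\sR\sE}\|I_\sR\otimes\sigma_\sE).
 \label{eq:dual-two}
\end{equation}
The first step holds because $I_\alpha$ is the corresponding minimum of the Petz divergence, which dominates the sandwiched one. The second is the duality of optimized sandwiched conditional entropies \cite[Chapter~5]{Tomamichel}.

Regard a vector $y$ on $\sR\sB\sE$ as an operator from $\sB$ to $\sR\sE$. If $\|y\|=1$ and $y_\sE$ is supported in the support of $\sigma_\sE$, its Schatten norm satisfies
\begin{equation}
 \|\sigma_\sE^{-s/2}y\|_{2\beta}=2^{\frac s2\widetilde D_\beta(y_{\sR\sE}\|I_\sR\otimes\sigma_\sE)}.
 \label{eq:schatten}
\end{equation}
Bounding $\widetilde D_\beta$ by the max-relative entropy and rescaling gives, for every vector $y$,
\begin{equation}
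 y_{\sR\sE}\leq\lambda I_\sR\otimes\sigma_\sE
 \quad\Longrightarrow\quad
 \|\sigma_\sE^{-s/2}y\|_{2\beta}\leq\|y\|^{1-s}\lambda^{s/2}.
 \label{eq:holder}
\end{equation}

\subsection{A ruin estimate}

The following is a weak form of the Cram\'er--Lundberg estimate.

\begin{lemma}
\label{lem:ruin}
Let $X_1,X_2,\ldots$ be independent copies of a real random variable $X$ with finitely many values. Suppose $\Exp2^{sX}>1$ for some $s>0$. Then there are $s'\in(0,s)$ and $\lambda>0$ such that, for all large $h$,
\[
 \Pr[X_1+\cdots+X_{\lceil\lambda h\rceil}\geq h]\geq2^{-s'h}.
\]
\end{lemma}

\begin{proof}
Choose $s_0\in(0,s)$ with $\Exp2^{s_0X}>1$. By convexity of the cumulant generating function, the law tilted by $2^{s_0x}$ has mean $\mu>0$. Choose $\delta>0$ and $s'$ with $s_0(1+2\delta)<s'<s$, and put $\lambda=(1+\delta)/\mu$. Under the tilted law, the sum lies in $[h,(1+2\delta)h]$ with probability tending to one. On this event, the density of the original law with respect to the tilted law is at least $2^{-s_0(1+2\delta)h}$.
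\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} H.~Barnum and E.~Knill, \emph{Reversing quantum dynamics with near-optimal quantum and classical fidelity}, J. Math. Phys. \textbf{43} (2002), 2097.

\bibitem{BDS} C.~H. Bennett, D.~P. DiVincenzo, and J.~A. Smolin, \emph{Capacities of quantum erasure channels}, Phys. Rev. Lett. \textbf{78} (1997), 3217.

\bibitem{BCY} M.~Berta, H.-C. Cheng, and Y.~Yao, \emph{Tight any-shot quantum decoupling}, arXiv:2602.17430 (2026).

\bibitem{LowNoise} S.~Bhalerao, L.~Lami, F.~Leditzky, D.~Leung, F.~A. Mele, G.~Smith, and M.~Tomamichel, \emph{Single-letter quantum capacity of low-noise channels}, arXiv:2612.22841 (2026).

\bibitem{BCG} R.~Blume-Kohout, S.~Croke, and D.~Gottesman, \emph{Streaming universal distortion-free entanglement concentration}, arXiv:0910.5952 (2009).

\bibitem{Cheng} H.-C. Cheng, \emph{Quantum communication: a discrimination approach}, arXiv:2610.40358 (2026).

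\bibitem{DNTY} A.~S. Darmawan, Y.~Nakata, S.~Tamiya, and H.~Yamasaki, \emph{Low-depth random Clifford circuits for quantum coding against Pauli noise using a tensor-network decoder}, arXiv:2212.05071 (2022).

\bibitem{DH} B.~Derrida and H.~J. Hilhorst, \emph{Singular behaviour of certain infinite products of random $2\times2$ matrices}, J. Phys. A \textbf{16} (1983), 2641.

\bibitem{Devetak} I.~Devetak, \emph{The private classical capacity and quantum capacity of a quantum channel}, IEEE Trans. Inf. Theory \textbf{51} (2005), 44.

\bibitem{DS} I.~Devetak and P.~W. Shor, \emph{The capacity of a quantum channel for simultaneous transmission of classical and quantum information}, Commun. Math. Phys. \textbf{256} (2005), 287.

\bibitem{MPC} \emph{Error correction from sequentially emitted random matrix product codes}, arXiv:2612.35617 (2026).

\bibitem{Forney} G.~D. Forney, Jr., \emph{Convolutional codes II. Maximum-likelihood decoding}, Inform. Control \textbf{25} (1974), 222.

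\bibitem{FGG} G.~D. Forney, Jr., M.~Grassl, and S.~Guha, \emph{Convolutional and tail-biting quantum error-correcting codes}, IEEE Trans. Inf. Theory \textbf{53} (2007), 865.

\bibitem{FC} C.~A. Fuchs and C.~M. Caves, \emph{Mathematical techniques for quantum communication theory}, Open Syst. Inf. Dyn. \textbf{3} (1995), 345.

\bibitem{Gullans} M.~J. Gullans, S.~Krastanov, D.~A. Huse, L.~Jiang, and S.~T. Flammia, \emph{Quantum coding with low-depth random circuits}, Phys. Rev. X \textbf{11} (2021), 031066.

\bibitem{HP} F.~Hansen and G.~K. Pedersen, \emph{Jensen's operator inequality}, Bull. London Math. Soc. \textbf{35} (2003), 553.

\bibitem{HHWY} P.~Hayden, M.~Horodecki, A.~Winter, and J.~Yard, \emph{A decoupling approach to the quantum capacity}, Open Syst. Inf. Dyn. \textbf{15} (2008), 7.

\bibitem{RTN} P.~Hayden, S.~Nezami, X.-L. Qi, N.~Thomas, M.~Walter, and Z.~Yang, \emph{Holographic duality from random tensor networks}, J. High Energy Phys. \textbf{11} (2016), 009.

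\bibitem{HOW} M.~Horodecki, J.~Oppenheim, and A.~Winter, \emph{Quantum state merging and negative information}, Commun. Math. Phys. \textbf{269} (2007), 107.

\bibitem{Jelinek} F.~Jelinek, \emph{Buffer overflow in variable length coding of fixed rate sources}, IEEE Trans. Inf. Theory \textbf{14} (1968), 490.

\bibitem{KRS} R.~K\"onig, R.~Renner, and C.~Schaffner, \emph{The operational meaning of min- and max-entropy}, IEEE Trans. Inf. Theory \textbf{55} (2009), 4337.

\bibitem{LYH} K.~Li, Y.~Yao, and M.~Hayashi, \emph{Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification}, IEEE Trans. Inf. Theory \textbf{69} (2023), 1680.

\bibitem{LDLM} G.~Liu, Z.~Du, Z.-W. Liu, and X.~Ma, \emph{Approximate quantum error correction with 1D log-depth circuits}, PRX Quantum \textbf{7} (2026), 010331; arXiv:2503.17759.

\bibitem{Lloyd} S.~Lloyd, \emph{Capacity of the noisy quantum channel}, Phys. Rev. A \textbf{55} (1997), 1613.

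\bibitem{MaoFang} H.~Mao and K.~Fang, \emph{Reliability of quantum communication over erasure channels}, arXiv:2611.24054 (2026).

\bibitem{OT} H.~Ollivier and J.-P. Tillich, \emph{Description of a quantum convolutional code}, Phys. Rev. Lett. \textbf{91} (2003), 177902.

\bibitem{Schoen} C.~Sch\"on, E.~Solano, F.~Verstraete, J.~I. Cirac, and M.~M. Wolf, \emph{Sequential generation of entangled multiqubit states}, Phys. Rev. Lett. \textbf{95} (2005), 110503.

\bibitem{Shor} P.~W. Shor, \emph{The quantum channel capacity and coherent information}, MSRI Workshop on Quantum Computation, 2002.

\bibitem{Tomamichel} M.~Tomamichel, \emph{Quantum Information Processing with Finite Resources}, Springer, 2016.

\bibitem{TBH} M.~Tomamichel, M.~Berta, and M.~Hayashi, \emph{Relating different quantum generalizations of the conditional R\'enyi entropy}, J. Math. Phys. \textbf{55} (2014), 082206.

\bibitem{Viterbi} A.~J. Viterbi, \emph{Error bounds for convolutional codes and an asymptotically optimum decoding algorithm}, IEEE Trans. Inf. Theory \textbf{13} (1967), 260.

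\bibitem{WKB} M.~M. Wilde, H.~Krovi, and T.~A. Brun, \emph{Convolutional entanglement distillation}, arXiv:0708.3699 (2007).

\bibitem{Yudkin} H.~L. Yudkin, \emph{Channel state testing in information decoding}, Ph.D. thesis, MIT, 1964.

\end{thebibliography}

\end{document}
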